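\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\cC{\mathcal{C}}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\DD{\boldsymbol{\Delta}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}
\def\bX{\mathbf{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the Stability of Spectral Graph Filters:\\ A Proof by One Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the stability of spectral graph filters. Levie, Isufi and Kutyniok proved that a filter in the Cayley smoothness space reacts at most linearly to a small perturbation of the graph Laplacian. The known arguments first estimate the perturbation of a resolvent, and then carry this estimate over to powers of the Cayley transform. We replace both steps by one linear recurrence for the error, whose two coefficients stretch every signal by the same amount. The proof takes a few lines, and uses only the Pythagorean theorem and the triangle inequality. It gives the theorem at full strength, and in fact with the optimal constant and for perturbations of any size.
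\end{abstract}

\section{Introduction}

A graph convolutional neural network (ConvNet) is often trained on one collection of graphs and evaluated on another. For this to succeed, its filters should be transferable, namely, they should act similarly on similar graphs. When the graphs have the same number of vertices, this is a question of stability: how much does a filter $g(\DD)$ change when the Laplacian $\DD$ is replaced by $\DD+\bE$? Levie, Isufi and Kutyniok \cite[Theorem 2]{LIK} showed that the change is $O(\norm{\bE})$ for every $g$ in a class that they named the Cayley smoothness space. Their proof combines a Neumann series, a lemma on differences of matrix powers, and a density argument.

Several later works studied the stability of graph filters. Kenlay, Thanou and Dong \cite{KTD} gave short proofs, valid for perturbations of any size, but only for polynomials and for the low-pass filters $(1+\alpha\lambda)^{-1}$. Maskey, Levie and Kutyniok \cite{MLK} treated filters with a Lipschitz derivative, using the theory of operator Lipschitz functions. Koke \cite{Koke} treated power series in a resolvent, with a seminorm different from that of \cite{LIK}. The simplest earlier route to the full theorem that we know is classical. It is assembled from three facts in the survey of Aleksandrov and Peller \cite[Section 1.1]{AP}, and we recall it in Subsection \ref{sec:known}. That route already yields the inequality proved below, so our contribution is the proof and not the bound.

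The goal of this paper is to prove stability directly from the linear equations that define the powers of the Cayley transform. We write these equations on the two graphs, subtract them, and take norms, without ever solving them. Two old ideas lie behind this. The identity $\norm{(\DD\pm i)f}^2=\norm{\DD f}^2+\norm{f}^2$ is the basis of von Neumann's theory of the Cayley transform \cite{vN}. Estimating an error in a norm that the unperturbed iteration conserves is the energy method for difference schemes \cite{RM}. Here the iteration is, up to sign, the Crank--Nicolson scheme for $u'=i\DD u$ with time step $2$. We have not seen this argument applied to the stability of graph filters.

\section{Preliminaries}

\subsection{Spectral graph filters}

As in \cite{LIK}, a \emph{Laplacian} is any self-adjoint matrix $\DD\in\CC^{N\times N}$. Signals $f\in\CC^N$ carry the Euclidean norm, matrices carry the operator norm, and $\DD\pm i$ stands for $\DD\pm i\mathbf{I}$. Let $\{\phi_n\}_{n=1}^N$ be an orthonormal eigenbasis of $\DD$, with real eigenvalues $\{\lambda_n\}_{n=1}^N$. A function $g:\RR\to\CC$ determines the \emph{functional calculus filter}
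\begin{equation}
g(\DD)f=\sum_{n=1}^N g(\lambda_n)\ip{f}{\phi_n}\phi_n.
\label{eq:FC}
\end{equation}
By (\ref{eq:FC}), sums, products and pointwise limits of functions correspond to sums, products and limits of filters. The Cayley transform
\[\cC(\lambda)=\frac{\lambda-i}{\lambda+i}\]
has modulus one on $\RR$, so $\cC(\DD)$ is unitary. Throughout, $\DD$ and $\DD'=\DD+\bE$ are Laplacians, and
\[\bU=\cC(\DD),\qquad \bV=\cC(\DD').\]

\subsection{The two-step approach to stability}
\label{sec:known}

This subsection serves only for comparison. In the first step of the classical argument, one writes $\cC(\lambda)=1-2i(\lambda+i)^{-1}$ and applies the resolvent identity \cite[Section 1.1, Example 1]{AP} to obtain
\begin{equation}
\bU-\bV=-2i(\DD+i)^{-1}\bE(\DD'+i)^{-1}.
\label{eq:res}
\end{equation}
Bounding the two resolvents gives $\norm{\bU-\bV}\leq2\norm{\bE}$ (see also \cite{MMF}). In the second step, one verifies the noncommutative factorization
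\begin{equation}
\bU^l-\bV^l=\sum_{k=1}^{l}\bU^{l-k}(\bU-\bV)\bV^{k-1},\qquad l\geq1,
\label{eq:tel}
\end{equation}
bounds its terms, and reduces negative powers to positive ones \cite[Section 1.1, Example 6]{AP}. It remains to sum over $l$ \cite[Theorem 1.1.3]{AP}. The proof in \cite{LIK} has the same two steps, with a Neumann series in place of (\ref{eq:res}).

The proof in Section \ref{sec:proof} has one identity in place of these two, and that identity is a plain subtraction. No resolvent is manipulated or estimated, no difference of powers is factored, and all $l\in\ZZ$ are treated at once. The two approaches are related, since solving our recurrence explicitly would reproduce (\ref{eq:res}) and (\ref{eq:tel}). The saving, which is necessarily modest against an argument this short, is that the recurrence need not be solved.

\section{Main results}

\subsection{Transferability of functional calculus filters}

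Transferability in the sense of \cite{LIK} asks for robustness both to relabeling the vertices and to perturbing the Laplacian. The first requirement holds automatically, since (\ref{eq:FC}) gives $g(\bP\DD\bP^*)=\bP g(\DD)\bP^*$ for every permutation matrix $\bP$. Hence, only stability requires a proof.

\subsection{Linear stability of spectral filters}

\begin{definition}
\label{def:Cay}
The \emph{Cayley smoothness space} $Cay^1(\RR)$ consists of the functions
\[g(\lambda)=\sum_{l\in\ZZ}c_l\,\cC(\lambda)^l,\quad \lambda\in\RR,\qquad\text{with}\qquad \norm{g}_{\cC}:=\sum_{l\in\ZZ}\abs{l}\abs{c_l}<\infty.\]
\end{definition}

The series converges absolutely, and $c_l$ are the Fourier coefficients of the unique continuous function $q$ on the unit circle with $g=q\circ\cC$. In \cite{LIK} the expansion is indexed by $l\geq1$, and $g$ is also required to lie in $L^2(\RR)$. Definition \ref{def:Cay} contains these filters, with the same seminorm. We admit all integer indices in order to cover real-valued filters as well.

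\begin{theorem}
\label{theo:main}
Let $\DD$ and $\DD'=\DD+\bE$ be self-adjoint matrices in $\CC^{N\times N}$, and let $g\in Cay^1(\RR)$. Then
\begin{equation}
\norm{g(\DD)-g(\DD')}\leq 2\norm{g}_{\cC}\norm{\bE}.
\label{eq:main}
\end{equation}
In particular, if $\norm{\bE}<1$, then
\begin{equation}
\norm{g(\DD)-g(\DD')}\leq\norm{g}_{\cC}\Big((\norm{\DD}+1)\frac{\norm{\bE}}{1-\norm{\bE}}+\norm{\bE}\Big).
\label{eq:LIK}
\end{equation}
\end{theorem}

Inequality (\ref{eq:LIK}) is the main theorem of \cite{LIK}.

\section{Examples}

The first two examples come from \cite{LIK}, and the third shows that (\ref{eq:main}) is sharp.

\medskip\noindent
\emph{Polynomial and rational filters.} Suppose that the spectra of all Laplacians under consideration lie in a compact interval $J$, and that $g$ is a rational function with no pole in $J$. Multiplying $g$ by a smooth cutoff that equals one on $J$ and vanishes near the poles does not change the filters. We may thus take $g$ smooth and compactly supported. Then $q$ is smooth on the circle, its Fourier coefficients decay rapidly, and Theorem \ref{theo:main} applies.

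\medskip\noindent
\emph{CayleyNets.} The filters of \cite{CayleyNets} are $g(\lambda)=c_0+2\operatorname{Re}\sum_{l=1}^Lc_l\,\cC(h\lambda)^l$, with $h>0$. Since $\overline{\cC}=1/\cC$, Theorem \ref{theo:main} for the Laplacians $h\DD$ and $h\DD'$, with $c_{-l}=\overline{c_l}$, gives
\[\norm{g(\DD)-g(\DD')}\leq4h\norm{\bE}\sum_{l=1}^Ll\abs{c_l}.\]

\medskip\noindent
\emph{An extremal filter.} The function $g=\cC^2-\cC$ satisfies $\abs{g(\lambda)}=2/\sqrt{1+\lambda^2}$, so it belongs to the original space of \cite{LIK}. It has $\norm{g}_{\cC}=3$ and $\abs{g'(0)}=6$. Taking $N=1$, $\DD=0$ and $\bE\to0$ shows that the constant $2$ in (\ref{eq:main}) cannot be lowered.

\section{Proof of Theorem \ref{theo:main}}
\label{sec:proof}

\begin{proof}
For $l\in\ZZ$, let $\bX_l=\bU^l-\bV^l$. By the definition of the Cayley transform,
\[(\DD+i)\bU^{l+1}=(\DD-i)\bU^l,\qquad(\DD+\bE+i)\bV^{l+1}=(\DD+\bE-i)\bV^l.\]
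Subtracting,
\begin{equation}
(\DD+i)\bX_{l+1}-(\DD-i)\bX_l=\bE(\bV^{l+1}-\bV^l).
\label{eq:rec}
\end{equation}
Since $\DD$ is self-adjoint, $\norm{(\DD\pm i)f}^2=\norm{\DD f}^2+\norm{f}^2$ for every signal $f$. Hence $(\DD+i)\bX_l$ and $(\DD-i)\bX_l$ have the same norm $a_l$, and $a_l\geq\norm{\bX_l}$. As $\bV$ is unitary, (\ref{eq:rec}) gives $\abs{a_{l+1}-a_l}\leq2\norm{\bE}$. Since $a_0=0$, we get $a_l\leq2\abs{l}\norm{\bE}$, so
\[\norm{g(\DD)-g(\DD')}=\Big\|\sum_{l\in\ZZ}c_l\bX_l\Big\|\leq\sum_{l\in\ZZ}\abs{c_l}a_l\leq2\norm{g}_{\cC}\norm{\bE}.\]
This is (\ref{eq:main}). It implies (\ref{eq:LIK}), because $(\norm{\DD}+1)/(1-\norm{\bE})\geq1$ when $\norm{\bE}<1$.
\end{proof}

\end{document}
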